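\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\usepackage{microtype}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label=(\roman*),font=\normalfont}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rae}{\mathbb{R}_{\rm an,exp}}
\newcommand{\gap}{{\rm gap}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\Pm}{\mathfrak{P}}

\title{A path-following framework with a universal linear rate\\ for tame variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singular solutions are a main obstacle to global convergence rates for non-monotone variational inequalities (VIs). Sun's path-following method converges linearly for analytic mappings, but at a singular solution it is guaranteed to do so only down to a prescribed precision. This paper removes that restriction and makes the rate an absolute constant. For every Lipschitz mapping and compact convex domain $K\subset\R^n$ definable in $\Rae$, our iterates converge to a solution and satisfy $\gap(x_k)\le2\,{\rm diam}(K)\,0.9^k$. All but finitely many iterations use $n+3$ values of the mapping and one matrix factorization. These statements hold with probability one over a single random direction. The class contains analytic, semialgebraic and log-exp problems, whose solutions may be non-isolated, nonsmooth or infinitely flat. H\"older mappings also admit a linear rate, and in an arbitrary o-minimal structure they admit every polynomial rate. We further prove that no deterministic method has order of convergence above one on the class, and that none converges linearly on all $C^\infty$ mappings.
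\end{abstract}

\tableofcontents

\section{Introduction}

Since the 1960s \cite{HS}, variational inequalities have served as a common model for optimality conditions, Nash equilibria, market and traffic equilibria, and contact problems \cite{FP}. Given a nonempty compact convex set $K\subset\R^n$ and a continuous map $H:K\to\R^n$, the problem ${\rm VI}(H,K)$ asks for $x^\star\in K$ with
$$\langle H(x^\star),x'-x^\star\rangle\ge0\quad\text{for all }x'\in K.$$
The quality of a point $x\in K$ is measured by
$$\gap(x)=\max_{x'\in K}\langle H(x),x-x'\rangle,$$
which is nonnegative and vanishes exactly at the solutions. This paper studies how fast the gap can be driven to zero when nothing is assumed about monotonicity or about the regularity of the solutions.

Earlier methods are mostly of two kinds. The first kind converges globally. It includes simplicial methods \cite{Merrill,Todd} and probability-one homotopies \cite{CMY,Smale,BW}, for which rates are known at smooth nonsingular solutions \cite{Saigal} or after a random perturbation of the problem \cite{Attias}. The second kind converges superlinearly near a solution of a specified type. Semismooth Newton methods need invertible generalized Jacobians \cite{BDL}, Levenberg--Marquardt methods need an error bound \cite{YF}, and deflation needs an isolated complex zero and higher derivatives \cite{LVZ}. Homotopy endgames \cite{MSW,CHW} extrapolate a Puiseux expansion of the path. Karapetyants, Kolmogorov and Zapata \cite{KKZ} recently proved local superlinear convergence of an endgame at isolated analytic zeros of corank one.

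The closest work is the fixed-point bundle method of Sun \cite{Sun}, extended in \cite{Sun2} to products of simplices. For a real-analytic mapping on a simplex, its main result is
$$\gap(x_k)<C(1-\eta)^k\quad\text{until }\gap(x_k)\le\zeta,$$
with $O(\log k)$ Newton steps in iteration $k$. One may take $\zeta=0$ if the path ends at a nonsingular solution. Otherwise $\zeta$ must be positive. The rate $\eta$ comes from the smallest singular value of a Jacobian near the path, so at a singular solution it degenerates as $\zeta\to0$. A mapping that is not analytic is first smoothed, which adds a second error that does not decay.

We remove both errors and make the rate independent of the problem. Suppose that $H$ is Lipschitz and that $H$ and $K$ are definable in $\Rae$. This covers the analytic problems of \cite{Sun,Sun2}. It also covers data built from arithmetic, $\max$, real powers, $\exp$ and $\log$, such as ReLU networks and the flat function $e^{-1/x^2}$. Theorem~\ref{thm_main} shows that, for almost every choice of one unit vector, our iterates converge to a solution,
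\begin{equation}\label{equ_headline}
\gap(x_k)\le2\,{\rm diam}(K)\,0.9^k,
\end{equation}
and all but finitely many iterations cost $n+3$ values of $H$. Thus precision $\epsilon$ takes at most
$$C+7(n+3)\log_2(1/\epsilon)$$
values of $H$, where only the additive constant depends on the instance. No derivatives are used. For H\"older mappings the rate depends only on the H\"older exponent. For other continuous mappings it is expressed through the modulus of continuity.

The approach first rewrites the VI as an equation $R(z)=0$ by means of Robinson's normal map \cite{Robinson}. It then follows a solution of $R(z)=tb$ as $t\to0^+$, for a generic direction $b$. This is the path of Smale's global Newton method \cite{Smale}. Two facts about it yield the rate.

The first fact concerns the corrector. Over a thin cone around $b$, the solutions form a fiber bundle with finite fibers. We show that Newton's method converges in a ball around the path whose radius is a fixed power of $t$. The power does not depend on the dimension or on the singularity at the end of the path. In particular, no {\L}ojasiewicz inequality is needed. The argument is in the spirit of the quantitative Sard theory of \cite{YC}.

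The second fact concerns the predictor. The path need not have a Puiseux expansion. However, as a function of $\log(1/t)$ it agrees, up to a negligible error, with a bounded holomorphic function on a sector whose opening is the same for every problem. This statement is closely related to the continuation theory of Kaiser and Speissegger \cite{KS}, and we prove the version we need. It lets us extrapolate with a degree proportional to the number of correct digits, a choice familiar from the extrapolation of analytic functions \cite{DT}. Steps that reduce $t$ by a fixed factor then land in the shrinking Newton balls.

Two lower bounds delimit the result. On our class no deterministic method has order of convergence above one, so the superlinear orders cited above do not extend to it. Moreover, linear convergence becomes impossible if H\"older continuity is dropped, or if definability is replaced by $C^\infty$ smoothness.

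Section 2 sets up the equation and the class of problems. Section 3 constructs the bundle, and Section 4 studies the paths on it. Section 5 gives the algorithm and proves the main theorem. Section 6 proves the lower bounds, and Section 7 concludes.

Norms are Euclidean norms and the operator norms they induce. Open and closed balls are written $B(z,r)$ and $\bar B(z,r)$. We write $D={\rm diam}(K)$, and $\Pi$ for the projection onto $K$. Arithmetic, projections and values of $H$ are exact.

\section{Preprocessing: a tame equation on $\R^n$}

\subsection{The normal map}

The normal map of ${\rm VI}(H,K)$ is
\begin{equation}
R(z)=H(\Pi z)+z-\Pi z,\qquad z\in\R^n.
\end{equation}
One value of $R$ costs one projection and one value of $H$ at a point of $K$.

\begin{proposition}\label{thm_normal}
The map $R$ is continuous, proper and onto, and $\gap(\Pi z)\le D\norm{R(z)}$ for all $z$. For any $y\in\R^n$ and $\delta>0$, a point with $\norm{R(z)-y}\le\delta$ can be computed from any starting point with finitely many values of $R$.
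\end{proposition}
\begin{proof}
The map $f(z)=z-R(z)+y$ is continuous and bounded. Hence $R$ is proper, and Brouwer's theorem gives a solution of $R(z)=y$. For $x=\Pi z$ and $x'\in K$ we have $\langle z-x,x-x'\rangle\ge0$, so
$$\langle H(x),x-x'\rangle\le\langle R(z),x-x'\rangle\le D\norm{R(z)}.$$

For the last claim we use Merrill's simplicial homotopy algorithm \cite{Merrill,Todd}. Given a bounded continuous $f$, a starting point and $h>0$, it finds in finitely many pivots a fixed point $z_h$ of a piecewise linear interpolant of $f$ with mesh at most $h$. Since $\norm{z_h}\le\sup\norm f$, uniform continuity on bounded sets gives $z_h-f(z_h)\to0$ as $h\to0$. So it suffices to halve $h$ until the tolerance is met.
\end{proof}

\subsection{Definable data}

An o-minimal structure on the real field is a collection of subsets of the spaces $\R^d$, called definable sets. It contains the semialgebraic sets and is closed under Boolean operations, products and projections, and its subsets of $\R$ are finite unions of points and intervals. A map is definable if its graph is. Any set described by a first-order formula in definable data is definable. We use the following standard facts \cite{vdD,vdDM}.
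\begin{enumerate}
\item The members of a definable family have a uniformly bounded number of connected components, each of them definable. If the members are nonempty, a point can be selected from each by a definable map.
\item A definable function of one variable has one-sided limits in $[-\infty,\infty]$, including at infinity. For each $q$, it is $C^q$ outside a finite set.
\item The boundary of a definable set has empty interior, and a definable set with empty interior has measure zero. For each $q$, a definable map on an open set is $C^q$ outside a relatively closed definable set with empty interior. The same statements hold on a sphere.
\end{enumerate}

A restricted analytic function is the restriction to $[-1,1]^d$ of a function analytic near this cube, extended by zero. The structure $\Rae$ is generated by these functions and $\exp$. It is o-minimal, and each function definable in it is given piecewise by finitely many terms built from constants, $+$, $-$, $\times$, restricted analytic functions, $\exp$ and $\log$ \cite{DMM}. Here $\log$ is set to zero on $(-\infty,0]$. The restriction to a polytope of a mapping analytic near it is definable in $\Rae$.

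\subsection{Gauges}

Let $\omega(s)=\max\{\norm{H(x)-H(x')}:x,x'\in K,\ \norm{x-x'}\le s\}$. Since $\Pi$ and $I-\Pi$ are nonexpansive,
\begin{equation}\label{equ_modulus}
\norm{R(z)-R(z')}\le s+\omega(s)\quad\text{whenever }\norm{z-z'}\le s.
\end{equation}
A \emph{gauge} is a continuous strictly increasing function $\tau$ on $(0,1]$ with $\tau(s)\ge s$ and $\tau(0^+)=0$. It \emph{dominates} $H$ if
$$s+\omega(s)=o(\tau(s))\quad\text{as }s\to0^+.$$
If $H$ is H\"older with exponent $\alpha\in(0,1]$, then $\tau(s)=s^\beta$ dominates $H$ for every $\beta\in(0,\alpha)$. The H\"older constant need not be known. Every continuous $H$ is dominated by $\sqrt{s+\omega(s)}$, which is definable when $H$ is.

\section{A fiber bundle as the solution space of the perturbed equation}

In this section and the next, $H$, $K$ and a dominating gauge $\tau$ are definable in some o-minimal structure. We study the solutions of $R(z)=y$ for small $y\ne0$.

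\subsection{Derivative bounds on a fixed fraction of a ball}

A definable map can have large derivatives, but not throughout a ball. The next lemma makes this precise. The counting argument in its proof is classical; see \cite{YC}.

\begin{lemma}\label{thm_ball}
Let $f$ be a definable map on an open set $U\subseteq\R^n$. There is $c\in(0,1)$ with the following property. If $B\subseteq U$ is a ball of radius $r$ and ${\rm diam}f(B)\le A$ with $A>0$, then $B$ contains a ball of radius $cr$ on which $f$ is $C^2$ and
$$\norm{f'}\le A/(cr),\qquad\norm{f''}\le A/(cr)^2.$$
\end{lemma}
\begin{proof}
First let $X$ range over a definable family of sets with empty interior. We claim that for some $c_0>0$, every ball of radius $r$ contains a ball of radius $c_0r$ that misses $X$.

Let $N$ bound the number of components of the intersection of $X$ with an affine subspace. Place in the ball a cube of side $r/\sqrt n$, divided into $M^n$ equal closed cubes. Since $X$ has measure zero, we can position it so that no grid vertex lies in $X$. For each small cube that meets $X$, choose a face $F$ of least dimension that meets $X$. Then $\dim F\ge1$, and $X$ misses the relative boundary of $F$. So the relative interior of $F$ contains a whole component of $X\cap{\rm aff}(F)$. There are at most $2^n(M+1)^{n-1}$ such affine hulls, and each face lies in at most $2^n$ cubes. Hence at most $4^nN(M+1)^{n-1}$ cubes meet $X$. For a fixed large $M$ this is less than $M^n$, which proves the claim.

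Now let $X_\Lambda$ be the union of the exceptional set outside which $f$ is $C^2$ and the boundaries of all the sets $\{\pm\partial_jf_i>\Lambda\}$. Apply the claim to this family, and then take $\Lambda=A/(c_0r)$. On the resulting ball, each inequality $\pm\partial_jf_i>\Lambda$ holds everywhere or nowhere. If it held everywhere, $f_i$ would change by more than $A$ along a segment of length $c_0r$. So $f$ is $C^2$ and $\norm{f'}\le CA/r$ on this ball, where $C$ depends only on $f$. The same argument, applied to $f'$ on this ball, gives $\norm{f''}\le C'A/r^2$ on a ball of proportional radius inside it. Taking $c$ small enough finishes the proof.
\end{proof}

\subsection{Nonsingular neighborhoods of prescribed size}

A point $z$ is \emph{$s$-regular} if $R$ is $C^2$ on $B(z,s)$, the matrix $R'(z)$ is invertible, and
\begin{equation}\label{equ_regular}
\norm{R'(w)}\le s^{-1},\qquad\norm{R'(z)^{-1}}\,\norm{R''(w)}\le s^{-2}\qquad\text{for all }w\in B(z,s).
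\end{equation}
An $s$-regular point is $s'$-regular for every $s'\in(0,s]$.

A value $y$ with $0<\norm y\le\tau(1)$ is \emph{good} if every $z\in R^{-1}(y)$ is $\tau^{-1}(\norm y)$-regular and satisfies $\norm{R'(z)^{-1}}\le\norm y^{-2}$. A unit vector $b$ is a \emph{good direction} if, for some open neighborhood $V$ of $b$ in the unit sphere and some $t_0>0$, every value in the cone
\begin{equation}\label{equ_cone}
\mathcal C=\{tv:v\in V,\ 0<t<t_0\}
\end{equation}
is good.

\begin{theorem}\label{thm_good}
The good directions form an open dense subset of the unit sphere, of full measure.
\end{theorem}
\begin{proof}
The set is open and definable, so it suffices to prove density. Let $V$ be a nonempty open definable subset of the sphere. For each $v\in V$ there is a largest $t_0(v)\in(0,\tau(1)]$ such that the values $tv$ with $0<t<t_0(v)$ are either all good or all not good. Both $t_0(v)$ and the alternative that occurs are definable functions of $v$. After shrinking $V$, the alternative is constant and $t_0(v)$ has a positive lower bound $t_0$. It remains to exclude the case in which the cone~\eqref{equ_cone} contains no good value.

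In that case there is a definable map $\sigma:\mathcal C\to\R^n$ such that $R(\sigma(y))=y$ and $\sigma(y)$ violates the condition for $y$ to be good. This map is injective, and it is bounded because $R$ is proper. Let $s\to0^+$ and $t=\tau(s)$. The constants below do not depend on $s$.

The set $\mathcal C\cap B(0,t)$ contains a ball of radius proportional to $t$. By Lemma~\ref{thm_ball}, it contains a ball $Y=B(y_0,c_1t)$ on which $\sigma$ is $C^2$ and $\norm{\sigma'}\le C_1/t$.

Let $c$ be the constant of Lemma~\ref{thm_ball} for $R$, and put $Z=B(\sigma(y_0),s/c)$. By~\eqref{equ_modulus},
$${\rm diam}\,R(Z)\le A:=\lceil2/c\rceil(s+\omega(s))=o(t).$$
So $R(Z)\subseteq Y$ for small $s$. The set $\{z\in Z:\sigma(R(z))=z\}$ is closed in $Z$ and contains its center. It equals $Z\cap\sigma(Y)$, which is open by invariance of domain. Hence it is all of $Z$.

By Lemma~\ref{thm_ball}, $Z$ contains a ball $B(z,s)$ on which $R$ is $C^2$, $\norm{R'}\le A/s$ and $\norm{R''}\le A/s^2$. Put $y=R(z)\in Y$, so that $z=\sigma(y)$. Differentiating $R\circ\sigma={\rm id}$ at $y$ shows that $R'(z)$ is invertible and, for small $s$,
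$$\norm{R'(z)^{-1}}=\norm{\sigma'(y)}\le C_1/t\le t^{-2}\le\norm y^{-2}.$$
For small $s$ we also have $A\le1$ and $C_1A/t\le1$, so $z$ is $s$-regular. Since $\tau^{-1}(\norm y)\le s$, the point $\sigma(y)$ satisfies the condition it was chosen to violate. This is a contradiction.
\end{proof}

Over a cone $\mathcal C$ of good values, the map $R:R^{-1}(\mathcal C)\to\mathcal C$ is a proper surjective local diffeomorphism. It is therefore a covering map with finite fibers. This is the bundle on which the algorithm moves.

\section{Paths on the bundle}

\subsection{The branches}

Fix a good direction $b$. The bundle is trivial over the segment $\{tb:0<t<t_0\}$. So for small $s$ the solutions of
\begin{equation}\label{equ_path}
R(z)=\tau(s)b
\end{equation}
form finitely many continuous curves $s\mapsto z(s)$, which we call \emph{branches}. They are bounded. They are also definable, because their graphs are the components of a definable set. Hence each branch converges to a zero of $R$ as $s\to0^+$. Each point $z(s)$ is $s$-regular.

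\begin{lemma}\label{thm_error}
For small $s$, every $w$ with $\norm{R(w)-\tau(s)b}\le s^3$ satisfies, for some branch,
$$\norm{w-z(s)}\le4s^{-2}\norm{R(w)-\tau(s)b}.$$
\end{lemma}
\begin{proof}
Since $s^3=o(\tau(s))$, the segment from $R(w)$ to $\tau(s)b$ lies in $\mathcal C$, and its points have norm at least $\tau(s)/2\ge s/2$. Lift it to the bundle, starting at $w$. The lift ends on a branch, and $\norm{(R')^{-1}}\le4s^{-2}$ along it.
\end{proof}

\begin{lemma}\label{thm_decay}
If $g$ is bounded and definable on a half-line $(u_0,\infty)$, then $g^{(q)}(u)=o(u^{-q})$ as $u\to\infty$ for each fixed $q\ge1$. Every branch satisfies $z'(s)=o(1/s)$ as $s\to0^+$.
\end{lemma}
\begin{proof}
Write $\vartheta=u\,d/du$. Each coordinate of $\vartheta g$ has a limit, which is zero because $g$ is bounded. So $\vartheta g$ is again bounded and definable near infinity, and by induction $\vartheta^jg\to0$ for all $j\ge1$. The function $u^qg^{(q)}$ is a linear combination of these. The second claim follows by taking $g(u)=z(1/u)$.
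\end{proof}

A linear rate requires derivative bounds that are uniform in $q$. The rest of this section obtains them for $\Rae$.

\subsection{Convergent expansions}

We work with germs of real functions of $u$ at $+\infty$. The construction below is the convergent form of the logarithmic-exponential series of \cite{DMM2}; see also \cite{KS}.

A \emph{scale} is a multiplicative group $\M$ of positive germs in which every element other than $1$ tends to $0$ or to $\infty$. The elements that tend to $0$ are called \emph{small}. Let $\R\{\M\}$ be the set of germs with a representation
\begin{equation}\label{equ_series}
f=m_0\,G(m_1,\dots,m_d),\qquad G(X)=\sum_{\alpha\in\mathbb N^d}c_\alpha X^\alpha,
\end{equation}
where $m_0\in\M$, the germs $m_1,\dots,m_d\in\M$ are small, and $G$ is a real power series that converges near $0$. This set is a ring: to add two such germs, factor out the larger of their prefactors.

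The germs $m_0m^\alpha$ with $c_\alpha\ne0$ are the \emph{monomials} of the representation. We call $f$ \emph{purely large} if it has a representation all of whose monomials tend to $\infty$. Finally, let $\M^{\rm pol}=\{m\in\M:\log m=O(\log u)\}$, which is again a scale.

\begin{lemma}\label{thm_normalform}
Let $f\in\R\{\M\}$ have the representation~\eqref{equ_series}.
\begin{enumerate}
\item If $f\ne0$, it has a representation with $G(0)\ne0$ whose monomials all occur in the given one. Hence $f$ has an eventual sign and a limit in $[-\infty,\infty]$. A bounded $f$ has a representation with $m_0=1$.
\item The germ $f$ is the sum of a purely large and a bounded element of $\R\{\M\}$. The purely large germs form a vector space whose nonzero elements tend to $\pm\infty$.
\item If $f$ is purely large and $f=O(u^N)$ for some $N$, then $f\in\R\{\M^{\rm pol}\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
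(i) Recall Dickson's lemma: every subset of $\mathbb N^d$ has finitely many minimal elements in the componentwise order. Distinct exponents $\alpha$ that give the same germ $m^\alpha$ are incomparable, so there are finitely many of them. Merge their terms into one with the largest $|\alpha|$. For $r\le1$ this does not increase $\sum|c_\alpha|r^{|\alpha|}$, so convergence is preserved. We may thus assume that the monomials are distinct.

Let $E$ be the set of minimal exponents with $c_\alpha\ne0$. Then $G=\sum_{\beta\in E}X^\beta G_\beta$ with convergent series $G_\beta$ and $G_\beta(0)=c_\beta\ne0$. Choose $\beta_0\in E$ for which $m^{\beta_0}$ is largest. Then
$$f=m_0m^{\beta_0}\Big(G_{\beta_0}(m)+\sum_{\beta\ne\beta_0}m^{\beta-\beta_0}G_\beta(m)\Big).$$
Taking the small germs $m^{\beta-\beta_0}$ as new variables gives the required representation. If $f$ is bounded, its prefactor is $1$ or small, and in the latter case it can be made a variable too.

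(ii) Split the series according to whether $m_0m^\alpha\to\infty$. By (i), a nonzero germ is asymptotic to a constant multiple of one of its monomials. So the second part is bounded, and a nonzero purely large germ tends to $\pm\infty$. Adding two representations creates no new monomials, so the purely large germs form a vector space.

(iii) Suppose $f\ne0$. Apply (i) to a representation whose monomials tend to $\infty$, and delete the variables that do not occur. Then $m_0\to\infty$ and $m_0=O(u^N)$. If $m_j$ occurs in the term with exponent $\alpha$, then eventually $1\ge m_j\ge m^\alpha\ge1/m_0$. So all of $m_0,\dots,m_d$ lie in $\M^{\rm pol}$.
\end{proof}

Let $\M_0$ consist of the finite products of real powers of $u,\log u,\log\log u,\dots$, and put
$$\M_{i+1}=\{e^P:P\in\R\{\M_i\}\text{ is purely large}\}.$$
These are scales by Lemma~\ref{thm_normalform}(ii). The logarithm of an element of $\M_0$ is a linear combination of iterated logarithms, so $\M_0\subseteq\M_1$. By induction, $\M_i\subseteq\M_{i+1}$ for all $i$.

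\begin{lemma}\label{thm_terms}
Every germ definable in $\Rae$ belongs to $T=\bigcup_i\R\{\M_i\}$.
\end{lemma}
\begin{proof}
By the description of definable functions in Section 2.2, such a germ is given by a single term. The ring $T$ contains $u$ and the constants, so we only need to check that it is closed under the other operations.

If $f=m_0G(m)$ with $G(0)>0$, then $\log f=\log m_0+(\log G)(m)\in T$. If $f=P+G(m)$ with $P$ purely large, then $e^f=e^P(e^G)(m)\in T$. Finally, by Lemma~\ref{thm_normalform}(i), a tuple of elements of $T$ is eventually inside or eventually outside the cube $[-1,1]^d$. Outside it, a restricted analytic function vanishes. Inside it, the entries have the form $G_j(m)$. Substituting them into the Taylor series of the function at the limit point gives a convergent series in $m$.
\end{proof}

\subsection{Continuation to a fixed sector}

Let $S=\{\xi\in\mathbb C:|\arg\xi|<\pi/3\}$. We say that a germ \emph{extends} if it has a holomorphic extension to $S\cap\{|\xi|>r\}$ for some $r$. Limits in $S$ are taken as $|\xi|\to\infty$, uniformly in $\arg\xi$.

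\begin{theorem}\label{thm_sector}
Every bounded germ $g$ definable in $\Rae$ can be written as $g=\tilde g+e$, where $\tilde g$ has a bounded extension and $e(u)=O(\exp(-Mu))$ for every $M$.
\end{theorem}
\begin{proof}
Put $\Pm_i=\M_i^{\rm pol}$. We first prove the following statement by induction on $i$.
\begin{quote}
$(*)$ For each $m\in\Pm_i$, we have $m'/m\in\R\{\Pm_i\}$, the germ $\log m$ extends, and $\xi(\log m)'(\xi)$ tends in $S$ to a real number $\lambda_m$.
\end{quote}
Integrating along circular arcs shows that $(*)$ implies
\begin{equation}\label{equ_variation}
m(\xi)=(1+o(1))\,e^{\mathrm i\lambda_m\arg\xi}\,m(|\xi|).
\end{equation}
In particular, the small elements of $\Pm_i$ then tend to $0$ in $S$. So every element of $\R\{\Pm_i\}$ extends, and every bounded one tends in $S$ to its limit on the real axis. By the chain rule, $(*)$ also implies that $\R\{\Pm_i\}$ is closed under differentiation.

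For $i=0$, the statement follows from the formula $m'/m=r_0/u+r_1/(u\log u)+\cdots$, which has finitely many terms. Assume it for $i$, and let $m=e^P\in\Pm_{i+1}$. Then $P=O(\log u)$, so $P\in\R\{\Pm_i\}$ by Lemma~\ref{thm_normalform}(iii). Hence $P$ extends and $m'/m=P'\in\R\{\Pm_i\}\subseteq\R\{\Pm_{i+1}\}$. The germ $uP'\in\R\{\Pm_i\}$ has a limit, which is finite because $P=O(\log u)$. So its extension $\xi P'(\xi)$ tends to that limit in $S$. This proves $(*)$.

By Lemmas~\ref{thm_normalform} and~\ref{thm_terms}, we can write
$$g=G(e^{-P_1},\dots,e^{-P_d}),$$
where, for some $i$, each $P_j\in\R\{\M_i\}$ is purely large and tends to $+\infty$. Each ratio $P_j/u$ has a limit in $[0,\infty]$.

If the limit is infinite, then $e^{-P_j}=O(\exp(-Mu))$ for every $M$. If it is finite, then $P_j\in\R\{\Pm_i\}$. Write $P_j=m_0U(m)$ over this scale, with $U(0)>0$. Since $m_0\to\infty$ and $m_0=O(u)$, the number $\lambda_{m_0}=\lim(\log m_0)/\log u$ lies in $[0,1]$. By~\eqref{equ_variation},
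$${\rm Re}\,P_j(\xi)\ge\big(\cos(\pi/3)-o(1)\big)P_j(|\xi|)\to\infty\quad\text{in }S.$$
So $e^{-P_j}$ extends and tends to $0$ in $S$.

Obtain $\tilde g$ from $g$ by replacing the arguments of the first kind by $0$. Then $\tilde g$ has a bounded extension. The bound on $g-\tilde g$ holds because $G$ is Lipschitz near $0$.
\end{proof}

\section{Path-following on the bundle}

\subsection{The predictor-corrector framework}

Algorithm~\ref{algo} approximates solutions of~\eqref{equ_path} at parameters $s_k\to0$, predicting each from the preceding $q_k$ points. We use one of two schedules, where $\gamma$ is a positive integer:
\begin{align}
\text{geometric:}\qquad&s_k=2^{-k/6},\qquad q_k=\lfloor k/8\rfloor;\label{equ_geo}\\
\text{polynomial:}\qquad&s_k=k^{-\gamma},\qquad\ \ q_k=3\gamma.\label{equ_poly}
\end{align}
In both, $k-q_k$ is nondecreasing and tends to infinity. Let $k_1$ be the first index with $1\le q_k<k$.

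\begin{algorithm}
\caption{Path-following by extrapolation}
\label{algo}
\begin{algorithmic}[1]
\Require The maps $H$ and $\Pi$, a gauge $\tau$, a schedule, a unit vector $b$, and a point $z_{\rm init}\in\R^n$
\State Restart at index $k_1$, and output $x_{k_1}=\Pi z_{k_1}$
\For{$k=k_1+1,k_1+2,\dots$}
\State Compute $\hat z_k$ by~\eqref{equ_predictor}, and set $z_k={\rm Corr}(\hat z_k,s_k)$
\If{test~\eqref{equ_test} fails}
\State Restart at index $k$
\EndIf
\State Output $x_k=\Pi z_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Predictor:}
The prediction is the value at $k$ of the polynomial that interpolates the last $q_k$ stored points:
\begin{equation}\label{equ_predictor}
\hat z_k=\sum_{j=1}^{q_k}(-1)^{j+1}\binom{q_k}{j}z_{k-j}.
\end{equation}

\textbf{Corrector:}
Given $w_0$ and $s$, form the matrix $J$ with columns $(R(w_0+s^3e_j)-R(w_0))/s^3$, where $e_1,\dots,e_n$ is the standard basis. Take two steps
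\begin{equation}\label{equ_chord}
w_{i+1}=w_i-J^{-1}\big(R(w_i)-\tau(s)b\big),\qquad i=0,1,
\end{equation}
and set ${\rm Corr}(w_0,s)=w_2$. If $J$ is singular, set ${\rm Corr}(w_0,s)=w_0$.

\textbf{Test:}
The corrected point is accepted if
\begin{equation}\label{equ_test}
\norm{R(z_k)-\tau(s_k)b}\le s_k^3\qquad\text{and}\qquad\norm{z_k-z_{k-1}}\le1/k.
\end{equation}

\textbf{Restart:}
Starting from $z_{\rm init}$, use Proposition~\ref{thm_normal} to find a new $z_k$ with $\norm{R(z_k)-\tau(s_k)b}\le s_k^7$. Then rebuild the stored points as follows. Take a partition of $[s_k,s_{k-q_k}]$ with mesh at most $s_k^5$ that contains every $s_j$ in this interval. Begin with $w=z_k$. At each partition point $s>s_k$, in increasing order, replace $w$ by ${\rm Corr}(w,s)$. When $s=s_j$, store $w$ as $z_j$.

\textbf{Stopping criterion:}
For a target precision $\epsilon$, stop once $2D\tau(s_k)\le\epsilon$. The iterates themselves do not depend on $\epsilon$.

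An iteration without a restart uses at most $n+3$ values of $R$, one factorization of an $n\times n$ matrix, and $O(n^2+nq_k)$ further arithmetic operations. A restart has finite but possibly very large cost. The purpose of the analysis is to show that restarts eventually cease. We do so in two settings, in both of which $\tau$ dominates $H$ and $b$ is a good direction.
\begin{enumerate}[label=(\Alph*)]
\item $H$, $K$ and $\tau$ are definable in $\Rae$, and the schedule is geometric.
\item $H$, $K$ and $\tau$ are definable in some o-minimal structure, and the schedule is polynomial.
\end{enumerate}

\subsection{Accuracy of the corrector}

\begin{proposition}\label{thm_corrector}
Let $s\le1/(6\sqrt n)$, and let $z$ be an $s$-regular solution of~\eqref{equ_path}. If $\norm{w_0-z}\le s^3$, then
$$\norm{{\rm Corr}(w_0,s)-z}\le36ns^5.$$
\end{proposition}
\begin{proof}
Put $A=R'(z)$. By~\eqref{equ_regular}, $\norm{A^{-1}R'(w)-I}\le s^{-2}\norm{w-z}$ on $B(z,s)$. The $j$-th column of $J$ is an average of $R'(w)e_j$ over points within $2s^3$ of $z$. Hence $\norm{A^{-1}J-I}\le2\sqrt n\,s\le1/3$. So $J$ is invertible and $\norm{J^{-1}A}\le2$.

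If $\norm{w_i-z}\le s^3$, then $R(w_i)-R(z)=\bar A(w_i-z)$, where $\bar A$ is the average of $R'$ on the segment from $z$ to $w_i$. It satisfies $\norm{A^{-1}\bar A-I}\le s$. Thus
$$\norm{w_{i+1}-z}=\norm{J^{-1}(J-\bar A)(w_i-z)}\le2(2\sqrt n\,s+s)\norm{w_i-z}\le6\sqrt n\,s\,\norm{w_i-z}.$$
The factor is at most one, so this applies to both steps.
\end{proof}

\subsection{Accuracy of the predictor}

\begin{proposition}\label{thm_predictor}
In setting (A) or (B), the following holds for all sufficiently large $k$ and every branch $z(\cdot)$. If $\norm{z_j-z(s_j)}\le36ns_j^5$ for $k-q_k\le j<k$, then $\norm{\hat z_k-z(s_k)}\le s_k^3$.
\end{proposition}
\begin{proof}
There are finitely many branches, so we may fix one. Write $q=q_k$, and let $g(u)=z(s_u)$, where $s_u$ is given by the formula of the schedule for real $u$. Then $g$ is bounded and definable. Define $\nabla^qf(k)=\sum_{j=0}^q(-1)^j\binom qjf(k-j)$. For a $C^q$ function $f$,
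\begin{equation}\label{equ_difference}
\nabla^qf(k)=\int_{[0,1]^q}f^{(q)}(k-\theta_1-\dots-\theta_q)\,d\theta.
\end{equation}
By~\eqref{equ_predictor} and the hypothesis,
\begin{equation}\label{equ_split}
\norm{\hat z_k-g(k)}\le\norm{\nabla^qg(k)}+36n\,2^qs_{k-q}^5.
\end{equation}
We show that both terms are $o(s_k^3)$.

In setting (B), $q=3\gamma$ is fixed. The first term is $o(k^{-3\gamma})$ by Lemma~\ref{thm_decay} and~\eqref{equ_difference}. The second is $O(k^{-5\gamma})$.

In setting (A), we have $s_k^3=2^{-k/2}$. The second term is at most
$$36n\,2^{k/8-35k/48}=36n\,2^{-29k/48}=o(2^{-k/2}).$$
For the first term, apply Theorem~\ref{thm_sector} to each coordinate and write $g=\tilde g+e$. Taking $M=1$ gives $\norm{\nabla^qe(k)}=O(2^{k/8}\exp(-7k/8))=o(2^{-k/2})$.

Let $u\in[7k/8,k]$. Since $(7/8)\sin(\pi/3)>3/4$, the closed disc of radius $3k/4$ around $u$ lies in $S$, and its points have modulus at least $k/8$. Cauchy's estimate and the inequality $q!\le\mathrm e\sqrt q\,(q/\mathrm e)^q$ give, with $C$ independent of $k$,
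$$\norm{\tilde g^{(q)}(u)}\le C\,q!\Big(\frac4{3k}\Big)^q\le C\mathrm e\sqrt q\,\Big(\frac{4q}{3\mathrm ek}\Big)^q\le C\mathrm e\sqrt q\,(6\mathrm e)^{-q}.$$
As $6\mathrm e>16$ and $q>k/8-1$, this is $o(2^{-k/2})$. Equation~\eqref{equ_difference} gives the same bound for $\nabla^q\tilde g(k)$.
\end{proof}

\subsection{Proof of global linear convergence}

\begin{theorem}[Main theorem]\label{thm_main}
Let $K\subset\R^n$ be nonempty, compact and convex, and let $H:K\to\R^n$ be continuous.
\begin{enumerate}
\item For all inputs, each iteration of Algorithm~\ref{algo} terminates, and $\gap(x_k)\le2D\tau(s_k)$ for all $k\ge k_1$.
\item Let $H$, $K$ and a dominating gauge $\tau$ be definable in $\Rae$, and use the geometric schedule. For every $b$ in an open dense set of full measure and every $z_{\rm init}$, only finitely many restarts occur, and $x_k$ converges to a solution of ${\rm VI}(H,K)$. Thus all but finitely many iterations use at most $n+3$ values of $H$, while
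$$\gap(x_k)\le2D\,\tau(2^{-k/6}).$$
\item The same holds in every o-minimal structure with the polynomial schedule, for any $\gamma$, with the bound $\gap(x_k)\le2D\,\tau(k^{-\gamma})$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Restarts terminate by Proposition~\ref{thm_normal}. Whether or not a restart occurs, the point $z_k$ used for the output satisfies $\norm{R(z_k)}\le\tau(s_k)+s_k^3\le2\tau(s_k)$. The same proposition gives the bound on the gap.

(ii) and (iii) By Theorem~\ref{thm_good}, it suffices to treat a good direction $b$, so we are in setting (A) or (B). We show that a restart at a sufficiently large index is the last one. The thresholds below are independent of the iterates, and they can all be met because $k-q_k\to\infty$. For a branch $z(\cdot)$, consider the property
$$(\mathrm I_k)\qquad\norm{z_j-z(s_j)}\le36ns_j^5\quad\text{for }k-q_k\le j\le k.$$

Suppose a restart occurs at a large index $k$. By Lemma~\ref{thm_error}, $\norm{z_k-z(s_k)}\le4s_k^5$ for some branch. Let $s<s'$ be consecutive partition points, and suppose that $\norm{w-z(s)}\le36ns^5$. By Lemma~\ref{thm_decay},
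$$\norm{w-z(s')}\le36ns^5+s_k^5/s\le36n(s')^5+(s')^4\le(s')^3.$$
Proposition~\ref{thm_corrector} then gives $\norm{{\rm Corr}(w,s')-z(s')}\le36n(s')^5$. By induction along the partition, $(\mathrm I_k)$ holds after the restart.

Next suppose that $(\mathrm I_{k-1})$ holds for a large $k$. Since $k-q_k\ge k-1-q_{k-1}$, Propositions~\ref{thm_predictor} and~\ref{thm_corrector} give $\norm{z_k-z(s_k)}\le36ns_k^5$. By~\eqref{equ_regular},
$$\norm{R(z_k)-\tau(s_k)b}\le36ns_k^4\le s_k^3.$$
By Lemma~\ref{thm_decay} applied to $g(u)=z(s_u)$,
$$\norm{z_k-z_{k-1}}\le\norm{g(k)-g(k-1)}+72ns_{k-1}^5=o(1/k).$$
So test~\eqref{equ_test} is passed and $(\mathrm I_k)$ holds. By induction, no further restart occurs. Hence the number of restarts is finite.

It remains to prove that the iterates converge, including when the last restart occurs early. Test~\eqref{equ_test} holds for all large $k$. By Lemma~\ref{thm_error}, $z_k$ is then within $4s_k$ of $z(s_k)$ for some branch. So its distance from the finite set of branch limits tends to zero. Since $\norm{z_k-z_{k-1}}\to0$, the sequence converges to one of these limits, say $z^\star$. Then $R(z^\star)=0$, and $x_k$ converges to the solution $\Pi z^\star$.
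\end{proof}

We now specialize the gauge. Let $H$ be H\"older with exponent $\alpha$, and take $\tau(s)=s^\beta$ with $0<\beta<\alpha$. In case (ii), a point with $\gap(x_k)\le\epsilon\le1$ is reached with at most
\begin{equation}\label{equ_count}
C+\frac6\beta(n+3)\log_2\frac1\epsilon
\end{equation}
values of $H$, where $C$ does not depend on $\epsilon$. For Lipschitz $H$ we may take $\beta=6\log_2(10/9)\approx0.912$. Then $\tau(s_k)=0.9^k$ and $6/\beta<7$, which gives~\eqref{equ_headline} and the count stated after it. This applies to every real-analytic mapping on a polytope, so the linear rate of \cite{Sun,Sun2} is attained with $\zeta=0$ at singular solutions as well.

In case (iii), take $\beta$ rational, so that $\tau$ is semialgebraic. The number of values is then $O(\epsilon^{-1/(\beta\gamma)})$, and the exponent can be made as small as desired. Without definability, Lipschitz problems in dimension two or more need a fixed positive power of $1/\epsilon$ in the worst case \cite{HPV}.

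For an arbitrary continuous $H$, part (i) shows that the gap of the latest output tends to zero. For each $\zeta>0$ it is therefore at most $C_\zeta2^{-N}+\zeta$ after $N$ values of $H$. So linear convergence up to a prescribed precision is retained in full generality.

Finally, the bound $O(\log(1/\epsilon))$ for H\"older problems in $\Rae$ needs neither randomness nor knowledge of $\alpha$. Take a sequence of pairs $(b,\beta)$ in which every pair with $b$ in a fixed countable dense set and $\beta\in\{1/2,1/3,\dots\}$ occurs infinitely often. Switch to the next pair at the beginning of each restart. By Theorem~\ref{thm_good}, some pair has $\beta<\alpha$ and a good $b$. If restarts never ceased, this pair would be used at an arbitrarily large index, and the proof above shows that such a restart is the last. So~\eqref{equ_count} holds with the final value of $\beta$.

\section{Lower bounds}

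In this section a \emph{method} is any deterministic rule that produces query points $x_1,x_2,\dots\in K$, each determined by the answers at the earlier ones. Its outputs are counted among its queries, as is the case for Algorithm~\ref{algo}. Both proofs use an adversary that changes the mapping without changing earlier answers, in the tradition of \cite{BWW,HPV}.

\subsection{The order of convergence cannot exceed one}

\begin{theorem}\label{thm_order}
Let $K=[-1/8,1/8]$, and consider a method that receives the derivatives of orders $0,\dots,r$ at each query.
\begin{enumerate}
\item There is a $C^1$ function $H$, definable in $\Rae$ and analytic away from its zero, with $2/3\le H'\le2$ and $\gap(x_k)\ge\exp(-Ck^2\log k)$ for all $k\ge2$.
\item There is a continuous function, definable in $\Rae$ and analytic away from its zero, for which $\gap(x_k)\ge1/(Ck^2\log k)$ for all $k\ge2$.
\end{enumerate}
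Here $C$ depends only on $r$.
\end{theorem}
\begin{proof}
For $0<|t|\le1/\mathrm e$ put $\ell(t)={\rm sign}(t)/\log(1/|t|)$, and let $\ell(0)=0$. Consider
$$\phi(t)=a+t\,G(\ell(t)),$$
where $|a|\le1/16$, and $G$ is holomorphic on the disc $|\xi|<2$, real on the real axis, and satisfies $|G-1|\le1/4$. Then $|G'|\le1/4$ on $[-1,1]$, and $|t\ell'(t)|=\ell(t)^2$. So $\phi$ is $C^1$ with $1/2\le\phi'\le3/2$, and its range contains $K$. The function $H=\phi^{-1}$ on $K$ has the regularity claimed in (i). It has the sign of $x-a$, so $\gap(x)\ge|H(x)|/16$.

The adversary starts with $a=0$, $G=1$ and $u_1=2$. Before query $k$, suppose that the earlier values $t_i=H(x_i)$ satisfy $|t_i|\ge\exp(-u)$, where $u=u_k\ge2$. Let $E(\xi)=\pm\exp(\pm1/\xi)$ for $\pm{\rm Re}\,\xi>0$, so that $E(\ell(t))=1/t$. Put $W(\xi)=\prod_{i<k}(\xi-\ell(t_i))^{r+1}$, which has degree $d\le(r+1)k$. The Hermite interpolant of $E$ at the zeros of $W$ is the real polynomial
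$$P(v)=\frac1{2\pi\mathrm i}\oint\frac{E(\xi)}{W(\xi)}\,\frac{W(\xi)-W(v)}{\xi-v}\,d\xi.$$
We integrate over the boundaries of the two rectangles $u^{-1}-u^{-2}\le\pm{\rm Re}\,\xi\le2$, $|{\rm Im}\,\xi|\le1$. On them, $|E|\le\exp(u+2)$ and $|W|\ge u^{-2d}$. For $|v|\le2$, the difference quotient has modulus at most $d\,4^d$. So for a constant $C_1$ depending only on $r$, the number $\delta_k=\exp(-u-C_1k\log u)$ satisfies
$$\delta_k\Big(1+\max_{|v|\le2}|P(v)|\Big)\le2^{-k-4}.$$

Choose $\delta\in\{0,\delta_k\}$ with $|x_k-a-\delta|\ge\delta_k/2$, and replace $(a,G)$ by $(a+\delta,G-\delta P)$. This changes $\phi$ by $\delta t\,(E-P)(\ell(t))$, which vanishes to order $r+1$ at each earlier $t_i$. So the earlier answers remain correct. Now answer query $k$. Its value satisfies $|t_k|\ge\delta_k/3$, so we may take
$$u_{k+1}=u_k+C_1k\log u_k+2.$$

The changes to $a$ and to $G$ sum to at most $1/16$. Hence every intermediate pair is admissible, and the pairs converge to an admissible pair that is consistent with all answers. The recurrence gives $\sqrt{u_{k+1}}\le\sqrt{u_k}+O(k)$, so $u_k=O(k^4)$. Substituting this back gives $u_k=O(k^2\log k)$. This proves (i).

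For (ii), run the same adversary, but give the method the derivatives of $\ell\circ H$. These are determined by those of $H$, since $t_k\ne0$. The function $\ell\circ H$ has the sign of $x-a$, so its gap at $x_k$ is at least $|\ell(t_k)|/16\ge1/(16u_{k+1})$.
\end{proof}

Part (i) excludes any bound of the form $\exp(-c\lambda^k)$ with $\lambda>1$. Part (ii) shows that a linear rate needs some control of the modulus of continuity.

\subsection{Smoothness cannot replace definability}

\begin{theorem}\label{thm_smooth}
Let $K\subset\R^2$ be compact and convex with nonempty interior. Let $\rho_N>0$ satisfy $\rho_N=O(N^{-j})$ for every $j$. For every method, even one that receives the whole germ of $H$ at each query, there is a $C^\infty$ mapping $H$ such that
$$\min_{i\le N}\gap(x_i)\ge\rho_N\quad\text{for infinitely many }N.$$
\end{theorem}
\begin{proof}
Identify $\R^2$ with $\mathbb C$. After translation and scaling, $B(0,2d_*)\subseteq K\subseteq B(0,1)$ for some $d_*>0$. Fix a smooth function $\kappa:[0,\infty)\to[0,1]$ that vanishes exactly on $[0,1/4]$ and equals $1$ on $[1/2,\infty)$. For a point $a$ and a smooth real function $\theta$, put
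$$U_{a,\theta}(w)=e^{\mathrm i\theta(w)}\frac{w-a}{|w-a|}.$$

The adversary works in stages. Between stages its mapping has the form $A\,U_{a,\theta}$, where $A\ge0$ is smooth with zero set $\bar B(a,d/4)$, and all answered queries lie outside $\bar B(a,d)$. Initially $a=0$, $\theta=0$, $d=d_*$ and $A(w)=\kappa(|w|/d_*)$.

Let $(A_0,a_0,\theta_0,d_0)$ be the data at the start of stage $j$. The stage lasts until $N$ queries have been answered in total, where $N$ is large and is fixed at its start. Put $\psi(w)=1-\kappa(|w-a_0|/(2d_0))$ and $\varepsilon=N\rho_N$. During the stage the mapping is
\begin{equation}\label{equ_stage}
A_0U_{a_0,\theta_0}+\varepsilon\,\psi(w)\,\kappa(N|w-a|)\,U_{a,\theta}.
\end{equation}
The pair $(a,\theta)$ starts at $(a_0,\theta_0)$. We maintain three properties: $a\in\bar B(a_0,d_0/8)$; all answered queries are farther than $1/N$ from $a$; and $U_{a,\theta}=U_{a_0,\theta_0}$ outside $\bar B(a_0,d_0/4)$.

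When a query arrives, choose $a'\in\bar B(a_0,d_0/8)$ farther than $1/N$ from it and from all answered queries. Require also that the segment $[a,a']$ stay farther than $N^{-3}$ from all answered queries. Each query excludes a disc of area $\pi/N^2$. Each answered query also excludes part of a sector with vertex $a$ and angle $O(N^{-2})$. The total excluded area is $O(1/N)$, so $a'$ exists for large $N$.

Take a smooth function $\chi$ that vanishes within $N^{-3}/4$ of the segment, equals $1$ at distance at least $N^{-3}$ from it, and has $l$-th derivatives $O(N^{3l})$. Put
$$\theta'=\theta+\chi\,{\rm Arg}\frac{w-a}{w-a'}.$$
The principal argument is smooth off the segment, so $\theta'$ is smooth. Wherever $\chi=1$, we have $U_{a',\theta'}=U_{a,\theta}$. Replacing $(a,\theta)$ by $(a',\theta')$ therefore preserves the three properties and the germs of~\eqref{equ_stage} at all answered queries. Now answer the new query.

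By the third property, the mapping at the end of the stage is $A\,U_{a,\theta}$ with $A=A_0+\varepsilon\psi\,\kappa(N|w-a|)$. For large $N$, it has the required form with $d=1/N$, and $\bar B(a,d)\subseteq\bar B(a_0,d_0/4)$. We may also assume that $\varepsilon\le A_0$ on $K\setminus B(a_0,d_0/2)$. Since $\psi=1$ on $B(a_0,d_0/2)$, it follows that $A(x_i)\ge\varepsilon$ for all $i\le N$.

There are at most $N$ moves, so for $l\ge1$ the $l$-th derivatives of $\theta$ are $O(N^{3l+1})$ on the support of $\psi$. The term added in~\eqref{equ_stage} thus has $C^j$ norm $O(N^{4j+1}\rho_N)$. The implied constant depends only on $j$ and the data at the start of the stage. So we can choose $N$ to make this norm at most $2^{-j}$.

The mappings then converge in every $C^l$ to a smooth $H$. All terms added after a stage are supported in its final disc $\bar B(a,d)$, so $H$ is consistent with every answer. Moreover, $H(w)=w/|w|$ for $|w|\ge d_*$. This gives $\gap(w)\ge d_*|H(w)|$ on $K$: compare with $x'=0$ if $|w|\ge d_*$, and with the points of $\bar B(w,d_*)\subseteq K$ otherwise. At the end of each stage with $N\ge1/d_*$, we conclude that $\gap(x_i)\ge d_*N\rho_N\ge\rho_N$ for all $i\le N$.
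\end{proof}

Taking $\rho_N=\exp(-(\log N)^2)$ shows that no such method converges linearly on all smooth VIs over a triangle.

\section{Conclusion}

For Lipschitz VIs definable in $\Rae$, path-following converges globally and linearly to a solution, with no precision floor and no assumption on the solution set. The rate $0.9$ and the eventual cost of $n+3$ values per iteration are the same for all such problems in dimension $n$. The proof rests on two properties of a generic path: its Newton neighborhoods shrink at a universal speed, and up to a negligible error it continues holomorphically to a universal sector.

The results have three limitations. As in \cite{Sun}, the instance-dependent constant is not estimated. Here it includes the cost of the restarts, which were designed for a short proof and have not been tested numerically. The lower bounds concern deterministic methods only. Finally, with $L=\log(1/\epsilon)$, the optimal number of evaluations on our class is only located between the orders $\sqrt{L/\log L}$ and $L$.

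\end{document}
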